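# Multi-Way Projections with Non-Gaussian Sensors: A Universal Error Law for Every Matrix and an Asymptotic Error Formula for a Class of Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Caiafa and Cichocki gave a direct formula that reconstructs a matrix or tensor from multi-way projections. In their experiments, Bernoulli and Gaussian sensing matrices performed alike, and the untruncated formula was erratic for matrices but reliable for third-order tensors. We prove theorems that explain both observations as the number $m$ of rows of the sensing matrices grows.

For matrices, all sensors with independent standardized entries and bounded sixth moments give asymptotically the same distribution of the Frobenius error. This holds in relative terms and uniformly over the data, with no assumption on dimensions, singular values, singular vectors or oversampling. It includes cases where the error does not concentrate, and it extends to the randomized SVD, Nyström methods and sketched least squares. For tensors of order $N\ge3$, we derive an asymptotically exact error formula for the original method. Here we assume subgaussian sensors, spectral tails that vary moderately around rank $m$, and that no single matrix slice dominates the whitened tensor. The squared error is then within a constant factor of optimal, whereas the untruncated formula loses a factor of order at least $m$ on every matrix of rank above $m$.

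**Index Terms**—Compressed Sensing (CS), multi-way projections, generalized Nyström approximation, Tucker model, universality.

## I. Introduction

Compressed Sensing (CS) is best understood for Gaussian sensing matrices, while devices such as micromirror arrays implement matrices with two-valued entries. It is common to design with the former and measure with the latter. We ask whether this substitution changes the reconstruction error.

### A. Reconstruction from multi-way projections

Caiafa and Cichocki [1] multiply a tensor $\underline X$ by a sensing matrix $\Phi_n$ in each mode, which gives a core $\underline W$. They also record the unfolded measurements $Z_n$ in which mode $n$ is left uncompressed. Their reconstruction is

$$\hat{\underline X}=\underline W\times_1Z_1W_{(1)}^\dagger\times_2\cdots\times_NZ_NW_{(N)}^\dagger. \tag{1}$$

They prove exact recovery at low multilinear rank, and error bounds for $N=2$ and for $N=3$ with $\Phi_3=I$. Two of their main findings are experimental:

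1. Gaussian and Bernoulli sensors give practically the same quality.
2. The pseudo-inverse needs truncation for matrices. For third-order tensors, (1) is accurate and repeatable as it stands.

There are two obstacles to a proof. For matrices, the core is square, so the error depends on a nearly singular random matrix and does not concentrate. For tensors, every sensor enters every factor of (1). Bucci and Robol [2] note that (1) is hard to analyze. Like [3] and [4], they obtain upper bounds by using separate sketches for the factors and the core.

### B. Universality with and without concentration

Independence of the sensor distribution is called universality. Epperly and Webber [5] document it numerically for least squares and the randomized SVD, and call for its theoretical validation. Table I lists the closest results.

**Table I. Available error analyses and universality results**

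| Articles | Object | Setting | Conclusion |
|---|---|---|---|
| [2]–[4] | Tucker approximation | Separate factor and core sketches | Upper bounds |
| Dobriban, Liu [6] | Least squares | Proportional dimensions | Deterministic limits |
| Dereziński et al. [7] | Randomized SVD | Large stable rank | Mean error |
| Yang [8] | Randomized SVD | Random singular vectors | Mean error |
| [9], [10] | Ridge regression | Conditions on the spectrum | Concentration |
| Tao, Vu [11] | Least singular value | Square matrix with independent entries | Limit law |
| Theorems 1, 2 | Matrix reconstruction | Arbitrary data, $m\to\infty$ | Error distribution |
| Theorem 3 | Formula (1), $N\ge3$ | (H1), (H2), subgaussian sensors | Asymptotic error |

Theorem 1 treats the operator that underlies all these matrix methods. For sensors with independent standardized entries and bounded sixth moments, its error has asymptotically the same law as under Gaussian sensing, uniformly over the data. Theorem 2 deduces the first finding of [1] for every matrix. Theorem 3 proves both findings for tensors that satisfy two explicit conditions, with subgaussian sensors shared between the factors as in (1).

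We build on two earlier ideas. Cheng and Montanari [9] reveal samples one at a time while moving a regularization parameter. Our prediction (5) is their formula with $m$ replaced by $m+\frac12$, a shift that keeps it of the correct order for every spectrum. Tao and Vu [11] reduce a nearly singular problem to a small one on a delocalized kernel and apply the central limit theorem; see also [12]. We carry out this reduction inside an arbitrary subspace.

### C. Paper organization

Section II gives notation and three lemmas, which are proved in the appendices. Section III analyzes a single mode. Sections IV and V treat matrices and tensors, and Section VI concludes.

## II. Notation, Definitions and Preliminary Results

### A. Tensor notation and multi-way projections

Tensors are underlined. The mode-$n$ unfolding is $X_{(n)}$. The unfolding $X_{(n,k)}$ has rows indexed by the pair $(i_n,i_k)$ and columns by the remaining indices. The spectral norm is $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

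Modes $1,\dots,p$ are sensed, where $2\le p\le N$, and $\Phi_n=I$ for $n>p$. Let $\Omega_n$ be the Kronecker product of the $\Phi_k^T$ with $k\ne n$. Then

$$\underline W=\underline X\times_{n\le p}\Phi_n,\qquad Z_n=X_{(n)}\Omega_n,\qquad W_{(n)}=\Phi_nZ_n.$$

The factors of (1) with $n>p$ leave $\underline W$ unchanged.

### B. Sensors and asymptotic conventions

Fix $\mu\ge15$. A *sensor* is a matrix with $m$ rows and independent entries $\phi$ satisfying $\mathbb E\phi=0$, $\mathbb E\phi^2=1$ and $\mathbb E\phi^6\le\mu$. It is *subgaussian* if also $\mathbb Ee^{\phi^2/\mu}\le2$. Bernoulli ($\pm1$) matrices and standard Gaussian matrices, denoted $G$, are examples. By [13, Lemma B.26], every row $\xi^T$ of a sensor satisfies

$$\mathbb E|\xi^TA\xi-\operatorname{tr}A|^3\le C\|A\|_F^3. \tag{2}$$

Constants $c,C$ depend only on parameters declared fixed.

Limits are taken as $m\to\infty$. All dimensions, data and entry distributions may vary arbitrarily with $m$. Our statements are therefore uniform in these objects, and can be applied conditionally on anything independent of the sensor. The symbols $O_P,o_P$ have their usual meaning, and $\asymp_P$ means $O_P$ in both directions.

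We write $\mathcal E\simeq\mathcal E'$ if there is $\eta_m\to0$ such that

$$\mathbb P(\mathcal E\le x)\le\mathbb P(\mathcal E'\le(1+\eta_m)x)+\eta_m\quad\text{for all }x\ge0,$$

and the same holds with the two variables exchanged. Thus their distributions on a decibel scale are asymptotically equal.

Two sequences of random vectors *merge* if they are tight and have the same limit law along every subsequence on which either converges.

### C. The residual operator

Let $\Phi\in\mathbb R^{m\times\ell}$ be a sensor, $\Sigma\succeq0$ an $\ell\times\ell$ matrix, $\gamma\ge0$, and $F$ a matrix with $\ell$ rows. Define

$$K=I-\Sigma\Phi^T(\Phi\Sigma\Phi^T+\gamma I)^\dagger\Phi,\qquad\mathcal E_\Phi=\|KF\|_F^2. \tag{3}$$

Put $h=m+\frac12$, and let $\lambda>0$ solve

$$\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}+\gamma/\lambda=h. \tag{4}$$

There is a unique solution unless $\gamma=0$ and $\operatorname{rank}\Sigma\le m$, in which case we set $\lambda=0$. The *predicted error* $\bar{\mathcal E}$ is given by

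$$Q=\Sigma(\Sigma+\lambda I)^\dagger,\qquad\kappa=h-\operatorname{tr}Q^2,\qquad\bar{\mathcal E}=\frac h\kappa\|(I-Q)F\|_F^2. \tag{5}$$

If numbers $q_j\in[0,1]$ have their sum in $\mathbb Z+\frac12$, then

$$\sum_jq_j(1-q_j)\ge\tfrac12\sum_j\min(q_j,1-q_j)\ge\tfrac14. \tag{6}$$

### D. Adding one measurement at a time

In the *reduced case*, $\Sigma\succ0$, $\gamma=0$, $\ell\ge2m$, and $\Phi$ has full row rank almost surely. We also scale $\Sigma$ so that $\lambda=1$.

Let $K^{[i]}$ be the operator (3) for the first $i$ rows, and let $\Sigma^{[i]}=K^{[i]}\Sigma$. For $t>0$, define the *state*

$$Q=t\Sigma^{[i]}(I+t\Sigma^{[i]})^{-1},\qquad H=(I-Q)K^{[i]}F=Q(t\Sigma)^{-1}F. \tag{7}$$

At $i=0$ and $t=1$, this $Q$ is the matrix in (5).

If $V$ is an orthonormal basis of the kernel of the first $i$ rows, then $\Sigma^{[i]}=V(V^T\Sigma^{-1}V)^{-1}V^T$. The same formula gives $Q$ when $\Sigma^{-1}$ is replaced by $I+(t\Sigma)^{-1}$. Both matrices are therefore iterated Schur complements, and a new row $\xi^T$ acts by

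$$(Q,H)\mapsto(LQ,LH),\qquad L=I-\frac{Q\xi\xi^T}{\xi^TQ\xi}. \tag{8}$$

Replacing $t$ by $(1-\theta)t$ acts by

$$(Q,H)\mapsto\big((1-\theta)(I-\theta Q)^{-1}Q,\ (I-\theta Q)^{-1}H\big). \tag{9}$$

**Lemma 1.** *In the reduced case, let $F\ne0$, $\|B\|_F=1$ and $0<\varepsilon<1$. Let $d\in\mathbb Z+\frac12$ with $C\le d\le h$. After the first $h-d$ rows, choose $t$ so that the state $(Q_d,H_d)$ has $\operatorname{tr}Q_d=d$, and put $\kappa_d=\operatorname{tr}(Q_d-Q_d^2)$. With probability at least $1-C/(\varepsilon\sqrt d)$,*

$$\left|\log\frac{d\|H_d\|_F^2}{\kappa_d\,\bar{\mathcal E}}\right|\le\varepsilon,\qquad\|Q_d\|_F^2\le\frac{3d^2}\kappa,\qquad|\langle B,H_d-H_h\rangle|\le\varepsilon\bar{\mathcal E}^{1/2}.$$

*Proof:* See Appendix A.

### E. Square blocks of a sensor

Let $\ell\ge2m$, and let $[U,U_\perp]$ be a deterministic orthogonal matrix in which $U$ has $m$ columns. Put

$$M=(\Phi U)^{-1}\Phi U_\perp,\qquad J=\begin{pmatrix}0&-M\\M^T&0\end{pmatrix},$$

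with $M=0$ if $\Phi U$ is singular. A *weight* is a deterministic $\ell\times\ell$ matrix whose nuclear norm is bounded in $m$. A *word* is a variable $\operatorname{tr}(\Theta_1J\cdots\Theta_kJ)$ with fixed $k$ and weights $\Theta_i$, or the trace of a weight.

**Lemma 2.**

*(i) The matrix $\Phi U$ is invertible with probability tending to one. If $k$ is fixed and $A,B$ are deterministic with $k$ orthonormal columns, then $A^TMB$ converges in law to $G_1G_2^{-1}$, where $G_1,G_2$ are independent $k\times k$ Gaussian matrices.*

*(ii) Any finite family of words for $\Phi$ merges with the same family for $G$.*

*Proof:* See Appendix B.

### F. Kronecker products of sensors

**Lemma 3.** *Let $\Psi_k=\Phi_k/\sqrt m$ for a fixed number of independent subgaussian sensors. Let $\Omega$ be a Kronecker product of the $\Psi_k^T$ and identity matrices.*

*(i) For deterministic $Y$, we have $\mathbb E\|Y\Omega\|_F^2=\|Y\|_F^2$ and*

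$$\mathbb E\|Y\Omega\|^2\le C(\|Y\|^2+\|Y\|_F^2/m).$$

*(ii) Let $\underline V$ be a deterministic tensor whose unfolding $V^T=V_{(n)}$ has $m$ orthonormal rows. Suppose that $\|V_{(n,k)}\|^2\le\beta m$ for each mode $k$ sensed by $\Omega$, where $\beta\ge1/m$ and $\beta\log m\to0$. Then $\sigma_m(V^T\Omega)\ge\frac12$ with probability tending to one. Moreover, for deterministic $F$ with $FV=0$,*

$$\mathbb E\|F\Omega\Omega^TV\|_F^2\le C\beta\|F\|_F^2.$$

*Proof:* See Appendix C.

## III. Universality in a Single Mode

**Theorem 1 (Arbitrary data).** *For arbitrary $\Sigma\succeq0$, $\gamma\ge0$ and $F$, and any sensor $\Phi$, the following hold as $m\to\infty$.*

*(a) $\mathcal E_\Phi\simeq\mathcal E_G$, with $\eta_m$ depending only on $m$ and $\mu$.*

*(b) $\mathcal E_\Phi\asymp_P\bar{\mathcal E}$.*

*(c) If $\kappa\to\infty$, then $\mathcal E_\Phi=(1+o_P(1))\bar{\mathcal E}$, and for deterministic $B$,*

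$$\langle B,KF\rangle=\langle B,(I-Q)F\rangle+o_P(\|B\|_F\bar{\mathcal E}^{1/2}).$$

*Proof:* **Step 1: Reduction.** Suppose first that $\bar{\mathcal E}=0$ and $F\neq0$. Then $\gamma=0$, $\operatorname{rank}\Sigma\le m$ and $\operatorname{range}F\subseteq\operatorname{range}\Sigma$. Hence $KF=0$ whenever $\Phi$ is injective on $\operatorname{range}\Sigma$. This has probability tending to one by Lemma 2(i), after appending Gaussian columns if necessary.

Now let $\bar{\mathcal E}>0$, and fix $m$ for the moment. Append an $m\times n$ Gaussian block $G'$ to $\Phi$, and pad $F$ and $B$ with zero rows. Replace $(\Sigma,\gamma)$ by

$$\Big((\Sigma+\eta I)\oplus\tfrac{\gamma+\eta'}nI,\ 0\Big).$$

Let $n\to\infty$, then $\eta\downarrow0$, then $\eta'\downarrow0$. Since $G'G'^T/n\to I$, the first $\ell$ rows of the new $KF$ converge almost surely to the old $KF$. The other rows tend to zero in Frobenius norm. The numbers $\kappa$ and $\bar{\mathcal E}$ also converge.

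By choosing a sufficiently accurate approximation for each $m$, we may assume the reduced case. Passing to subsequences, we may also assume that $\kappa$ either tends to infinity or stays bounded.

**Step 2: The case $\kappa\to\infty$.** Fix $\varepsilon$ and a large $d$, and condition on the first $h-d$ rows, within the event of Lemma 1. Then $\|Q_d\|_F\to0$ and $\kappa_d\to d$. The matrix $\Sigma'=Q_d(I-Q_d)^{-1}$ has trace $d+o(1)$ and Frobenius norm $o(1)$.

Let $\Psi$ consist of the remaining $d-\frac12$ rows. By (7),

$$KF=\big[I-\Sigma'\Psi^T(\Psi\Sigma'\Psi^T)^{-1}\Psi\big](I-Q_d)^{-1}H_d.$$

Second moments show that $\Psi\Sigma'\Psi^T\to dI$ and $\|\Sigma'\Psi^T\|_F\to0$ in probability. They also give $\|\Psi(I-Q_d)^{-1}H_d\|_F=O_P(\|H_d\|_F)$. Therefore

$$\|KF-H_d\|_F=o_P(\|H_d\|_F).$$

Letting $d\to\infty$ and then $\varepsilon\to0$ in Lemma 1 proves (c). Parts (a) and (b) follow in this case.

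**Step 3: A representation for bounded $\kappa$.** Work in an eigenbasis of $Q$, with eigenvalues $q_1\ge\dots\ge q_\ell$. Let $U$ contain the first $m$ eigenvectors, and put

$$\Theta=\operatorname{diag}(1-q_1,\dots,1-q_m,q_{m+1},\dots,q_\ell).$$

The traces of its two blocks differ by $\frac12$. If $q_{m+1}\le\frac12$, the second trace is at most $2\kappa$. Otherwise the first is. Thus $\operatorname{tr}\Theta\le4\kappa+\frac12$, and $\Theta$ is a weight.

Normalize $H=(I-Q)F$ so that $\|H\|_F=1$, and put $\alpha=(\Phi\Sigma\Phi^T)^{-1}\Phi F$. Since $\Phi KF=0$, we can write

$$KF=\begin{pmatrix}-Mz\\z\end{pmatrix},\qquad\Phi^T\alpha=\begin{pmatrix}y\\M^Ty\end{pmatrix},\qquad x=\begin{pmatrix}y\\z\end{pmatrix}.$$

Multiplying $F=KF+\Sigma\Phi^T\alpha$ by $I-Q$ gives $H=(I-\Theta+\Theta J)x$. With $Y=\Theta^{1/2}(J-I)\Theta^{1/2}$, the Woodbury identity yields

$$x=H-\Theta^{1/2}(I+Y)^{-1}\Theta^{1/2}(J-I)H. \tag{10}$$

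Let $\Theta_0$ be $1/m$ times the projection on the first $m$ coordinates. It is a weight, and

$$\mathcal E_\Phi/m=\|\Theta_0^{1/2}Jx\|_F^2+\|z\|_F^2/m. \tag{11}$$

By Lemma 2(ii), the Frobenius norms of $Y$, $\Theta^{1/2}JH$, $\Theta_0^{1/2}JH$ and $\Theta_0^{1/2}J\Theta^{1/2}$ are $O_P(1)$.

**Step 4: The inverse in (10) is $O_P(1)$.** Form an auxiliary random set $S$ by including each index $j$ independently with probability $\Theta_{jj}$. Multilinearity in the rows gives

$$\det(I+Y)=\det(I-\Theta+\Theta J)=\mathbb E_S\det J_{SS}. \tag{12}$$

Every term is nonnegative because $J$ is skew-symmetric. Call $S$ *balanced* if it has equally many indices in the two blocks. For such a set, $\det J_{SS}$ is the square of a minor of $M$, the empty minor being one.

The variable

$$\Xi=m-|S\cap[1,m]|+|S\cap(m,\ell]|$$

is a sum of independent indicators with means $q_j$. It has mean $h$ and variance $\kappa$. Since $|\Xi-h|\ge\frac12$, both $\mathbb E(\Xi-h)_+$ and $\mathbb E(\Xi-h)_-$ are at least $\frac14$. By Cauchy–Schwarz, each of the events $\Xi\le m$ and $\Xi>m$ has probability at least $1/(16\kappa)$.

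Chebyshev's inequality now gives an atom of mass at least $c$ on each side of $h$, where $c$ depends on the bound for $\kappa$. The law of $\Xi$ is unimodal, by Newton's inequalities, so $\mathbb P(\Xi=m)\ge c$. Since $\mathbb E|S|=\operatorname{tr}\Theta$ is bounded, the balanced sets of size at most some $C$ have total probability at least $c/2$.

Given $\varepsilon>0$, Lemma 2(i) provides $\eta>0$ such that $\mathbb P(\det J_{SS}<\eta)\le\varepsilon$ for all these sets and all large $m$. By Markov's inequality and (12), $\det(I+Y)\ge c\eta/4$ with probability at least $1-2\varepsilon$.

Apply $s^2\le e^{s^2-1}$ to all singular values of $I+Y$ except the smallest. Since $\operatorname{tr}Y\le0$,

$$\det(I+Y)^2\le\sigma_{\min}(I+Y)^2\exp(1+\|Y\|_F^2).$$

Hence $\|(I+Y)^{-1}\|=O_P(1)$.

**Step 5: Comparison with the Gaussian sensor.** By (10), $\|x\|_F=O_P(1)$, so the last term of (11) is negligible. With probability as close to one as desired, the spectrum of $A=(I+Y)^T(I+Y)$ lies in a fixed interval $[1/C,C]$.

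Approximate $1/s$ uniformly on this interval by a polynomial $P$, and replace $(I+Y)^{-1}$ in (10) by $P(A)(I+Y)^T$. By the bounds in Step 3, this changes the first term of (11) by an arbitrarily small amount in probability.

After the replacement, that term is a fixed linear combination of words. Indeed, any two cyclically consecutive factors $J$ are separated by a product containing $\Theta$, $\Theta_0$ or $HH^T$. Since $\bar{\mathcal E}=h/\kappa$, Lemma 2(ii) shows that $\mathcal E_\Phi/\bar{\mathcal E}$ and $\mathcal E_G/\bar{\mathcal E}$ merge.

**Step 6: The limit laws have no mass at zero.** It suffices to treat $G$. Fix a large $d$. On the event of Lemma 1, (6) gives $\|H_d\|_F^2\ge\bar{\mathcal E}/(12d)$.

Add the remaining $d-\frac12$ rows by (8), keeping $t$ fixed. Each row lowers $\operatorname{tr}Q$ by at most one, so $\frac32\le\operatorname{tr}Q\le d$ before each step. The quadratic form

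$$f(\xi)=(\xi^TQ\xi)\langle H,LH\rangle=(\xi^TQ\xi)\|H\|_F^2-\xi^THH^TQ\xi$$

therefore has mean at least $\|H\|_F^2/2$.

For Gaussian quadratic forms, the Carbery–Wright inequality [14] states that $\mathbb P(|f|\le\eta(\mathbb Ef^2)^{1/2})\le C\sqrt\eta$. As $\xi^TQ\xi=O_P(1)$, we obtain $\|H\|_F=O_P(\|LH\|_F)$ at each of these finitely many steps. The final $H$ has norm at most $\|KF\|_F$, by (7).

Thus $\bar{\mathcal E}=O_P(\mathcal E_G)$. Together with Step 5, this proves (a) and (b). ∎

Theorem 1 covers the following methods, with $\gamma=0$ except in ridge regression.

| Method | $\Sigma$ | $F$ | $\mathcal E_\Phi$ |
|---|---|---|---|
| Randomized SVD of $X$, keeping the whole sampled range | $X^TX$ | $X^T$ | Squared Frobenius error |
| Nyström approximation of $A\succeq0$ | $A$ | $A^{1/2}$ | Trace error |
| Sketched least squares with data $A,f$ | $AA^T$ | $f$ | Squared residual |
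| Ridge or minimum-norm regression of $f^T\xi$ on $A^T\xi$ | $AA^T$ | $f$ | Test error |

If $\gamma=0$, $FF^T=\Sigma$ and $\operatorname{rank}\Sigma>m$, then

$$\|(I-Q)F\|_F^2=\lambda\kappa,\qquad\bar{\mathcal E}=h\lambda. \tag{13}$$

## IV. The 2D Case

Let $Z_1=X\Phi_2^T$, $Z_2=X^T\Phi_1^T$ and $W=\Phi_1X\Phi_2^T$. For $\gamma\ge0$, put

$$\hat X=Z_1W^T(WW^T+\gamma I)^\dagger Z_2^T.$$

At $\gamma=0$ this is (1), also known as the generalized Nyström approximation. Positive $\gamma$ gives Tikhonov regularization of the core.

**Theorem 2 (Every matrix).** *Let $\Phi_1,\Phi_2$ be independent sensors with $m_1,m_2\to\infty$ rows.*

*(a) Uniformly over $X$ and $\gamma\ge0$, the error $\|X-\hat X\|_F^2$ is $\simeq$ the error obtained with two Gaussian sensors of the same sizes.*

*(b) Let $m_1=m_2=m<\operatorname{rank}X$ and $\gamma=0$. Define $\lambda$ by (4) with $\Sigma=X^TX$, and let $\epsilon$ be the Frobenius error of the best rank-$m$ approximation. Then*

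$$\|X-\hat X\|_F^2\asymp_Pm^2\lambda,\qquad m\epsilon^2=O_P(\|X-\hat X\|_F^2).$$

*Every limit law of $\|X-\hat X\|_F^2/(m^2\lambda)$ has unbounded support.*

*Proof:* Given $\Phi_2$, the error is (3) with sensor $\Phi_1$, $\Sigma=Z_1Z_1^T$ and $F=X$. Theorem 1(a) lets us replace $\Phi_1$ by a Gaussian matrix. Next,

$$\hat X^T=Z_2W(W^TW+\gamma I)^\dagger Z_1^T.$$

Given the first sensor, the error is therefore also (3) with sensor $\Phi_2$, $\Sigma=Z_2Z_2^T$ and $F=X^T$. A second replacement proves (a).

For (b), put $E=(I-Z_1Z_1^\dagger)X$. Then $\|E\|_F\ge\epsilon$, and Theorem 1(b) with (13) gives $\|E\|_F^2\asymp_Pm\lambda$. By Lemma 2(i), $Z_1$ has rank $m$ with probability tending to one. In that event, $\Sigma=Z_1Z_1^T$ has $\kappa=\frac12$ and predicted error $(2m+1)\|E\|_F^2$. Theorem 1(b) gives both estimates.

For the last assertion we may take $\Phi_1=G$. Let $U$ be an orthonormal basis of $\operatorname{range}Z_1$. Given $\Phi_2$, the matrices $GU$ and $GE$ are independent. Hence the error is at least

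$$\|(GU)^{-1}GE\|_F^2\ge\|g^TE\|^2/\sigma_{\min}(GU)^2,$$

where $g$ is an independent standard Gaussian vector. By the Paley–Zygmund inequality, the numerator exceeds $\|E\|_F^2/2$ with probability at least $1/12$. By [15], $\mathbb P(\sqrt m\,\sigma_{\min}(GU)\le\eta)\to1-e^{-\eta-\eta^2/2}$, which is positive for every $\eta>0$. ∎

## V. Tensors of Order $N\ge3$

### A. An asymptotic error formula

For $n\le p$, define $\lambda_n,Q_n,\kappa_n$ from $\Sigma_n=X_{(n)}X_{(n)}^T$ and $\gamma=0$. Put

$$\nu_n=h/\kappa_n-1,\qquad e_n(r)=\sum_{j>r}\sigma_j(X_{(n)})^2.$$

The whitened tensor $\tilde{\underline X}^n=\underline X\times_n(\Sigma_n+\lambda_nI)^{-1/2}$ has squared norm $h$. Define

$$\delta=\frac1m\max_{n,k\le p,\ n\ne k}\|\tilde X^n_{(n,k)}\|^2.$$

Up to the factor $h/m$, this is the largest fraction of the whitened energy in a single $(n,k)$ matrix slice, after any rotation of the remaining indices. For a matrix, $\delta=h/m$.

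**Theorem 3 (Shared sensors, no truncation).** *There is an integer $b=b(\mu)\ge3$ with the following property. Fix $N\ge3$, $p$ and $\Gamma$. Let $\Phi_1,\dots,\Phi_p$ be independent subgaussian sensors with $m\to\infty$ rows, and assume:*

- *(H1) $0<e_n(m/b)\le\Gamma e_n(bm)$ for every $n\le p$;*
- *(H2) $\delta\log m\to0$.*

*Then (1) satisfies $\|\underline X-\hat{\underline X}\|_F^2=(1+o_P(1))\mathcal R$, where*

$$\mathcal R=\|\underline X\|_F^2-2\langle\underline X,\underline X\times_{n\le p}Q_n\rangle+\big\langle\underline X,\underline X\times_{n\le p}\big(Q_n^2+\nu_n(I-Q_n)^2\big)\big\rangle. \tag{14}$$

*Moreover, $\mathcal R\le C(N,\Gamma)\epsilon^2$, where $\epsilon$ is the distance from $\underline X$ to the tensors of rank at most $m$ in each sensed mode.*

*Proof:* **Step 1: Consequences of (H1).** Fix a mode and drop its index. Equation (4) gives $h\le m/b+e(m/b)/\lambda$. For $j>bm$ we have $q_j\le h/j\le\frac12$, and so $q_j\ge\sigma_j^2/(2\lambda)$. Therefore

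$$\frac{e(bm)}{2h}\le\lambda\le\frac{2e(m/b)}m,\qquad\kappa\ge\frac{e(bm)}{4\lambda}\ge\frac m{8\Gamma}. \tag{15}$$

In particular, the $\nu_n$ are bounded and $m\lambda_n\asymp e_n(m/b)$.

Put $\rho=\max_n\|\underline X\times_n(I-Q_n)\|_F^2=\max_n\lambda_n\kappa_n$. By (15) and (H1), $\rho\le3\Gamma\epsilon^2$. The $Q_n$ act as commuting positive contractions, so

$$\mathcal R\ge\|\underline X-\underline X\times_{n\le p}Q_n\|_F^2\ge\rho\ge c\max_nm\lambda_n. \tag{16}$$

**Step 2: An auxiliary reconstruction.** Let $K_n$ be (3) for $\Sigma_n$ and $\Phi_n$, with $\gamma=0$. These operators are independent. Define

$$\underline X^\circ=\underline X\times_{n\le p}(I-K_n).$$

For a set $S$ of modes, let $K_S$ and $\bar Q_S$ denote multiplication by $K_n$, respectively $I-Q_n$, in every mode $n\in S$. Then $\underline X^\circ-\underline X=\sum_{S\ne\emptyset}(-1)^{|S|}K_S\underline X$. For nonempty $S,S'$, we claim that

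$$\langle K_S\underline X,K_{S'}\underline X\rangle=\prod_{n\in S\cap S'}(1+\nu_n)\,\langle\bar Q_S\underline X,\bar Q_{S'}\underline X\rangle+o_P(\rho). \tag{17}$$

To see this, replace $K_n$ by $I-Q_n$ one mode at a time, conditioning on the other sensors. If $n$ belongs to just one set, use the second assertion of Theorem 1(c). If it belongs to both, polarize the first assertion, which contributes the factor $h/\kappa_n=1+\nu_n$. All intermediate tensors have norm $O_P(\sqrt\rho)$, again by Theorem 1(c). This proves (17).

Sum (17) with signs, and use

$$I-2(I-Q_n)+(1+\nu_n)(I-Q_n)^2=Q_n^2+\nu_n(I-Q_n)^2.$$

The main terms add up to $\mathcal R$. Hence $\mathcal R\le C\rho\le C\epsilon^2$, and by (16),

$$\|\underline X-\underline X^\circ\|_F^2=(1+o_P(1))\mathcal R. \tag{18}$$

**Step 3: The core unfoldings are bounded below.** Rescaling the sensors does not change (1), so we use $\Psi_n=\Phi_n/\sqrt m$ from now on. Fix a mode, and write $X=X_{(n)}$, $Y=\Psi X$ and $W=Y\Omega$. The matrix $Y$ is independent of $\Omega$.

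Cap the eigenvalues of $\Sigma$ at $\sigma_{bm}^2$, obtaining $\Sigma'\preceq\Sigma$. Its trace is at least both $bm\|\Sigma'\|$ and $e(bm)$. For a unit vector $x$, the entries of $\Phi^Tx$ are independent, standardized and subgaussian. The Hanson–Wright inequality [16, Thm. 6.2.1] gives

$$\mathbb P\big(|x^T\Phi\Sigma'\Phi^Tx-\operatorname{tr}\Sigma'|>\tfrac14\operatorname{tr}\Sigma'\big)\le2e^{-cbm},$$

with $c$ depending only on $\mu$. Take a $\frac14$-net of at most $9^m$ points. For large $b$, with probability tending to one,

$$YY^T\succeq\frac{e(bm)}{2m}I\succeq\frac\lambda{4\Gamma}I. \tag{19}$$

Let $V^T=(YY^T)^{-1/2}Y$, and let $\underline V$ be the corresponding tensor. Since $(\Sigma+\lambda I)^{1/2}=\Sigma^{1/2}Q^{1/2}+\sqrt\lambda(I-Q)^{1/2}$,

$$V^T=\big[(YY^T)^{-1/2}\Psi\Sigma^{1/2}\big]Q^{1/2}\tilde X^n_{(n)}+\sqrt\lambda\,(YY^T)^{-1/2}\Psi(I-Q)^{1/2}\tilde X^n_{(n)}.$$

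The bracket has orthonormal rows. Multiplication in mode $n$ increases the norm of an $(n,k)$ unfolding by at most the norm of the multiplier. For the factor $\Psi$ in the second term, we instead apply Lemma 3(i) to the transposed unfolding. With (19), this gives

$$\|V_{(n,k)}\|^2=O_P(\delta m+1).$$

By (H2), Lemma 3(ii) applies conditionally on $\Phi_n$, with $\beta=O_P(\delta+1/m)$. In particular, with probability tending to one, $W$ has full row rank, and $\|W^\dagger\|=O_P(\lambda^{-1/2})$.

**Step 4: The factors are bounded.** Put $\hat A=X\Omega W^\dagger$ and $A=XY^\dagger$. Then

$$\hat{\underline X}=\underline W\times_{n\le p}\hat A_n,\qquad\underline X^\circ=\underline W\times_{n\le p}A_n.$$

Let $U$ contain the first $\lfloor2m/b\rfloor$ left singular vectors of $X$, and put $T=(I-UU^T)X$. For large $b$, the singular value bound for tall subgaussian matrices [16, Thm. 4.6.1] gives $\sigma_{\min}(\Psi U)\ge\frac12$ with probability tending to one.

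We have $\|T\|^2\le b\,e(m/b)/m$ and $\|T\|_F^2\le e(m/b)$. By Lemma 3(i) and (15), both $\|T\Omega\|$ and $\|\Psi T\Omega\|$ are $O_P(\sqrt\lambda)$. The identities

$$\hat A=UU^T\hat A+T\Omega W^\dagger,\qquad I=\Psi\hat A=(\Psi U)U^T\hat A+\Psi T\Omega W^\dagger$$

now give $\|\hat A\|=O_P(1)$. The same argument with $\Omega=I$ gives $\|A\|=O_P(1)$.

**Step 5: Comparison of the two reconstructions.** Let $F=X-AY=K_nX$. Then $FV=0$, and $\|F\|_F^2=O_P(m\lambda)$ by Theorem 1(b) and (13). Both $F$ and $V$ are independent of $\Omega$.

From $X\Omega=AW+F\Omega$ we get $(\hat A-A)W=F\Omega W^\dagger W$. Here $W^\dagger W$ is the orthogonal projection on the range of $\Omega^TV$. Lemma 3(ii) gives

$$\|(\hat A-A)W\|_F^2\le\frac{\|F\Omega\Omega^TV\|_F^2}{\sigma_m(V^T\Omega)^2}=O_P\big((\delta+1/m)\,m\lambda\big).$$

By (16), this is $o_P(\mathcal R)$. Replace $A_n$ by $\hat A_n$ one mode at a time, and bound the other factors by Step 4. We obtain $\|\hat{\underline X}-\underline X^\circ\|_F^2=o_P(\mathcal R)$, and (18) completes the proof. ∎

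### B. The same spectrum in 2D and 3D

Let $\underline X=\sum_{j\le r}j^{-1}u_j^1\circ\cdots\circ u_j^N$, with orthonormal vectors in each mode and $r/m\to\infty$. Then $\epsilon^2\sim1/m$, and (H1) holds. For $N\ge3$, the unfolding $\tilde X^n_{(n,k)}$ has singular values $\sqrt{q_j}\le1$, so $\delta\le1/m$ and (H2) holds.

Riemann sums give $\lambda_n\sim(\pi/2m)^2$ and $\nu_n\to1$. Substituting $q=\cos^2\varphi$ in (14), we find

$$\frac{\mathcal R}{\epsilon^2}\to\frac\pi2\int_0^{\pi/2}\frac{1-2q^p+(q^2+(1-q)^2)^p}{1-q}\,d\varphi.$$

For Gaussian and Bernoulli sensors alike, Theorems 2 and 3 give the following.

| Data | Sensed modes | Squared error divided by $\epsilon^2$ |
|---|---|---|
| $N=2$ | 2 | Of order $m$, not concentrated |
| $N=3$ | 2, as in the experiments of [1] | Tends to $5\pi^2/16$ (4.9 dB) |
| $N=3$ | 3 | Tends to $45\pi^2/128$ (5.4 dB) |

A matrix is a third-order tensor with one slice, so the first row also shows that (H2) cannot simply be dropped.

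## VI. Conclusions and Discussion

As the number of rows grows, Bernoulli and Gaussian sensors produce asymptotically the same distribution of the Frobenius error on every matrix, even where that error remains random. For tensors satisfying (H1) and (H2), subgaussian sensors and the untruncated formula give the deterministic error (14) to leading order. The mechanism is that the row space of each projected unfolding is spread over many slices, so the other sensors embed it well without oversampling.

The results have three limits:

1. We give no rate for $\eta_m$.
2. They concern distributions rather than expectations. A Bernoulli sensor annihilates the vector $(1,1,0,\dots,0)^T$ with probability $2^{-m}$, so expected errors cannot be compared uniformly.
3. They do not cover the hard truncation used in [1], and universality of (1) for tensors that violate (H1) or (H2) remains open.

## Appendix A: Proof of Lemma 1

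We describe one step, from a state $(Q,H)$ of trace $s$ to a state of trace $s-1$. Put $D=Q-Q^2$. Then $\kappa_s=\operatorname{tr}D\ge\frac14$, by (6). Consider the positive semidefinite matrices of trace one

$$S_1=HH^T/\|H\|_F^2,\qquad S_2=Q^2/\|Q\|_F^2,\qquad S_3=D/\kappa_s.$$

For the next row $\xi^T$, put $q=\xi^TQ\xi$, $y=\xi^TS_3\xi$ and

$$\zeta=1+\frac{|q-s|+|\xi^TQ^2\xi-\operatorname{tr}Q^2|}{\sqrt s}+\|B^TQ\xi\|^2+\sum_{j=1}^3\xi^T(S_j+QS_jQ)\xi.$$

By (2), $\mathbb E\zeta^3\le C$. Call the step *good* if $\zeta\le c\sqrt s$, for a small $c$. It fails to be good with probability at most $Cs^{-3/2}$. The estimates below refer to good steps, and $\approx$ means equality up to $O(\zeta^2s^{-3/2})$.

For $S\in\{S_1,S_2,S_3\}$, formula (8) gives $\|(L-I)S^{1/2}\|_F^2\le2\zeta/s$ and

$$\operatorname{tr}LSL^T=1-\frac{2\xi^TSQ\xi}q+\frac{\xi^TS\xi\ \xi^TQ^2\xi}{q^2}\approx1+\frac{-2\xi^TSQ\xi+(1-\kappa_s/s)\xi^TS\xi}s. \tag{20}$$

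Put $Q'=LQ=QL^T=LQL^T$. Then $0\preceq Q'\preceq Q$, and

$$D':=Q'-Q'^2=LDL^T,\qquad\operatorname{tr}Q'=s-1+\kappa_sy/q.$$

The map (9) lowers this trace by $\theta\operatorname{tr}[D'(I-\theta Q')^{-1}]$. This quantity increases continuously in $\theta$ and lies between $\theta\operatorname{tr}D'$ and $\theta\operatorname{tr}D'/(1-\theta)$. By (20), $\operatorname{tr}D'=\kappa_s(1+O(\zeta/s))$. The trace therefore becomes $s-1$ at a value

$$\theta\approx y/s,\qquad\theta=O(\zeta/s).$$

With $T=(I-\theta Q')^{-1}L$, the new state satisfies

$$H_+=TH,\qquad Q_+^2=(1-\theta)^2TQ^2T^T,\qquad D_+=(1-\theta)TDT^T.$$

Both $\|(L-I)S^{1/2}\|_F$ and $\|(Q-Q')S^{1/2}\|_F$ are $O(\sqrt{\zeta/s})$. Hence $\operatorname{tr}(Q'LSL^T)=\operatorname{tr}QS+O(\sqrt{\zeta/s})$. Expanding $(I-\theta Q')^{-2}$ gives $\operatorname{tr}TS_jT^T\approx1+u_j/s$, where

$$u_j=-2\xi^TS_jQ\xi+(1-\kappa_s/s)\xi^TS_j\xi+2y\operatorname{tr}QS_j.$$

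We have $|u_j|\le5\zeta$ and $\mathbb Ey=1$. The key point is that $\mathbb Eu_j=1-\kappa_s/s$ does not depend on $j$.

Define $a_s=s\|H\|_F^2/\kappa_s$ and $\omega_s=\|Q\|_F^2/(s\kappa_s)$. Then

$$\log\frac{a_{s-1}}{a_s}\approx\frac{y-1+u_1-u_3}s,\qquad\log\frac{\omega_{s-1}}{\omega_s}\approx\frac{1-y+u_2-u_3}s.$$

With $\hat H=H/\|H\|_F$, the same expansion gives

$$\frac{\langle B,H_+-H\rangle}{\|H\|_F}\approx\frac{-\xi^T\hat HB^TQ\xi+y\langle B,Q\hat H\rangle}s.$$

All three numerators are defined on bad steps too. They have conditional mean zero and bounded conditional variance.

Stop after the first bad step, or when $a_s>3a_h$. Until then, $\|H\|_F^2\le a_s\le3a_h$. Divide the increments of $\langle B,H\rangle$ by $\sqrt{a_h}$. In each of the three sums over $d<s\le h$, the martingale part has variance at most $C\sum s^{-2}\le C/d$. The remainders have total expected absolute value at most $C/\sqrt d$, which also bounds the probability of a bad step.

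By the inequalities of Doob and Markov, all partial sums stay within $\varepsilon$, and no stopping occurs, except with probability $C/(\varepsilon\sqrt d)$. Finally, $a_h=\bar{\mathcal E}$, $\omega_h\le1/\kappa$ and $\|Q_d\|_F^2\le d^2\omega_d$. ∎

## Appendix B: Proof of Lemma 2

**(i)** Let $E=\operatorname{range}[U,U_\perp B]$, of dimension $r=m+k$. Intersect $E$ successively with the kernels of the rows of $\Phi$. Denote by $\Pi_s$ the orthogonal projection on the current space, of dimension $s$.

Call the next step good if $q=\|\Pi_s\xi\|^2\ge s/2$. By (2), this fails with probability $O(s^{-3/2})$. Let $\mathcal G$ be the event that all steps down to a large fixed dimension $d\ge2k$ are good.

For a fixed vector $x$, a good step multiplies $\|\Pi_sx\|^2$ by $1-w$. Here $w=\langle\xi,v\rangle^2/q\in[0,1]$, and $v$ is the unit vector along $\Pi_sx$. On a good step,

$$|w-\langle\xi,v\rangle^2/s|\le2\langle\xi,v\rangle^2|q-s|/s^2.$$

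By (2) and Cauchy–Schwarz, $\mathbb E[(1-w)^j1_{\rm good}]=1-j/s+O(s^{-3/2})$ for $j=0,1,2$. Multiplying these conditional estimates gives

$$\mathbb E\big[\|\Pi_dx\|^{2j}1_{\mathcal G}\big]=(d/r)^j\|\Pi_rx\|^{2j}\big(1+O(d^{-1/2})\big). \tag{21}$$

We use (21) twice. First, summing over coordinate vectors $\mathbf e_i$,

$$\mathbb E\sum_i\|\Pi_d\mathbf e_i\|^41_{\mathcal G}\le Cd^2/r\to0. \tag{22}$$

Second, let $T=[UA,U_\perp B]$ and $S=((r/d)T^T\Pi_dT)^{1/2}$. Chebyshev's inequality and polarization show that $\mathcal G$ holds and $\|S-I\|\le d^{-1/8}$, except with probability $O_k(d^{-1/4})$.

By polar decomposition, the range of $\Pi_d$ has an orthonormal basis $V$ with $T^TV=\sqrt{d/r}\,[S,0]$. Let $\Psi$ consist of the remaining $d-k$ rows. Estimate (22) verifies Lyapunov's condition in probability. Conditionally on the earlier rows, $\Psi V$ thus converges in law to a standard Gaussian $(d-k)\times d$ matrix.

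Its kernel converges in law to a uniform $k$-dimensional subspace of $\mathbb R^d$. The image of $E\cap\ker\Phi$ under $T^T$ is therefore asymptotically distributed as the column span of $S\binom{G_1}{G_2}$, with $G_1,G_2$ independent of $S$.

Whenever the last $k$ coordinates of $T^T$ are injective on $E\cap\ker\Phi$, the matrix $\Phi U$ is invertible and this image equals $\{(-A^TMBz,z):z\in\mathbb R^k\}$. Let $m\to\infty$ and then $d\to\infty$. Since $G_1$ and $-G_1$ have the same law, (i) follows.

**(ii)** If the weights have bounded rank, the words are polynomials with bounded coefficients in the entries of one matrix $A^TMB$ of fixed size. The claim then follows from (i). By conditioning, it also holds for independent random weights of bounded rank and tight norm.

In general, factor $\Theta_i=A_iB_i^T$ with bounded Frobenius norms. The word equals $\operatorname{tr}(Y_1\cdots Y_k)$, where $Y_i=B_i^TJA_{i+1}$ and indices are cyclic.

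For independent Gaussian vectors $g,g'$, the variable $g^TY_ig'$ is tight by the first case. Conditionally on $Y_i$, its modulus exceeds $\|Y_i\|_F/2$ with probability at least $c$, by Paley–Zygmund. Thus $\|Y_i\|_F=O_P(1)$.

Replace $\Theta_i$ by $A_iP_iB_i^T$, where $P_i=G_iG_i^T/n$ and the $G_i$ are independent Gaussian matrices with $n$ columns. For fixed $Y,Y'$,

$$\mathbb E[\operatorname{tr}(P_i-I)Y]^2\le\tfrac2n\|Y\|_F^2,\qquad\mathbb E\|YP_iY'\|_F^2\le3\|Y\|_F^2\|Y'\|_F^2.$$

Replacing the weights one at a time therefore changes the word by a quantity with conditional second moment at most $C_kn^{-1}\prod_i\|Y_i\|_F^2$. For fixed $n$, the new weights have bounded rank and tight norm. Letting $m\to\infty$ and then $n\to\infty$ proves (ii). ∎

## Appendix C: Proof of Lemma 3

**(i)** The Frobenius identity follows from isotropy. By iteration, it suffices to treat one sensor.

For a unit vector $v$, we have $\|v^T\Omega\|^2=m^{-1}\sum_i\xi_i^TS\xi_i$, where $S\succeq0$ has trace one. Each summand is a convex combination of squares of subgaussian variables, so $\mathbb E\exp(c\,\xi_i^TS\xi_i)\le2$. Hence $\mathbb P(\|v^T\Omega\|^2>t)\le2^me^{-cmt}$. A $\frac12$-net of at most $5^m$ points gives $\mathbb E\|V^T\Omega\|^2\le C$ for every $V$ with at most $m$ orthonormal columns.

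Split the right singular vectors of $Y$ into consecutive blocks $V_0,V_1,\dots$ of size $m$. Then

$$\|Y\Omega\|^2\le\sum_l\sigma_{lm+1}^2\|V_l^T\Omega\|^2,\qquad\sum_l\sigma_{lm+1}^2\le\|Y\|^2+\|Y\|_F^2/m.$$

Taking expectations proves (i).

**(ii)** Apply the sensors to $\underline V$ one at a time. Let $\underline Y$ be the current tensor and $Y=Y_{(n)}$. By (i), $\|Y\|=O_P(1)$, and $\|Y_{(n,k)}\|^2=O_P(\beta m)$ for each mode $k$ still to be sensed. Condition on $\underline Y$.

For the next mode $k$, let $Y_a$ be the block of $Y$ with $i_k=a$, and put $Y(\xi)=\sum_a\xi_aY_a$. The new Gram matrix is $m^{-1}\sum_iA_i$, where the $A_i=Y(\xi_i)Y(\xi_i)^T$ are independent with mean $YY^T$. For a unit vector $x$, applying (2) to each coordinate of $A_ix$ gives

$$\mathbb E\|A_ix\|^2\le\|Y\|^4+C\sum_{a,a'}\|Y_aY_{a'}^Tx\|^2\le\|Y\|^4+C\|Y_{(n,k)}\|^2\|Y\|^2=:v.$$

Since $A_i\succeq0$, we have $\log\mathbb Ee^{-\theta A_i}\preceq-\theta YY^T+\frac12\theta^2vI$ for $\theta>0$. The matrix Laplace bound [17, Thm. 3.6] states that

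$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iA_i\Big)\le s\Big)\le e^{\theta s}\operatorname{tr}\exp\sum_i\log\mathbb Ee^{-\theta A_i}.$$

Taking $\theta=t/v$, the least eigenvalue of the Gram matrix drops by more than $t$ with probability at most $me^{-mt^2/(2v)}$. As $v=O_P(\beta m)$ and $\beta\log m\to0$, each drop is $o_P(1)$. This proves the first assertion.

For the second, put $\Delta_k=\Psi_k^T\Psi_k-I$ and $\Delta_S=\bigotimes_{k\in S}\Delta_k$, acting on the modes in $S$. Since $FV=0$,

$$F\Omega\Omega^TV=\sum_{S\ne\emptyset}F\Delta_SV.$$

By (2), the covariance operator of $\Delta_k$ has norm at most $C/m$. By independence, that of $\Delta_S$ has norm at most $(C/m)^{|S|}$.

Reshape a row $f$ of $F$ and a column $w$ of $V$ into matrices $f_S,w_S$ with rows indexed by the modes in $S$. The corresponding entry of $F\Delta_SV$ is $\langle\Delta_S,f_Sw_S^T\rangle$. The sum $\sum_w\|f_Sw_S^T\|_F^2$ is at most $\beta m\|f\|^2$ if $|S|=1$, and at most $m\|f\|^2$ in every case. Summing over $f$ and $S$ gives the bound $C(\beta+1/m)\|F\|_F^2\le2C\beta\|F\|_F^2$. ∎
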